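# THE LIMIT OF THE DIRICHLET POSTERIOR FOR COHERENT SYSTEMS WITH REDUNDANCY: INCONSISTENCY AND A REMEDY

Claude

*Autonomous unpublished manuscript*

In the autopsy model one records the failure time of a coherent system and the set of components that are then dead. We study the posterior when the true component distributions have densities and the prior is a mixture of Dirichlet priors whose base measures have positive densities and bounded total mass. Under a Kullback–Leibler support condition, the posterior concentrates on the minimizers of an explicit functional that involves the base measures. For unmixed priors and positive true densities the limit is a single point, and it is correct if and only if the base measures balance the Birnbaum importances of the components. In every system with redundancy, every independent mixture satisfying a regularity condition is inconsistent at some positive smooth densities. For smooth parametric mixtures this is true even of the system lifelength distribution, unless the system is parallel. Coupling the base measures restores consistency, under an entropy condition, for the lifelength of every coherent system. With positive true densities it does so for the components as well, whenever they are identifiable.

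## 1. Introduction and summary.

A coherent system made of $m\ge2$ independent components is run until it breaks down. Its age $T$ and the set $D$ of dead components are recorded, and the experiment is performed $n$ times. From these autopsy data we wish to estimate the component lifelength distributions $F_1,\dots,F_m$ and the distribution $H$ of $T$. Unless the system is a series system, it has redundancy, and an autopsy need not reveal which component failed last.

Doss, Huffer and Lawson (1997), henceforth DHL, put independent mixtures of Dirichlet priors on the $F_j$'s and constructed a convergent Gibbs sampler for the posterior. Two of their arguments for this procedure were that a nonparametric prior guards against inconsistency, and that estimating $H$ through the components uses information which the empirical distribution discards. Here we find the limit of the posterior as $n\to\infty$. The procedure turns out to be inconsistent for exactly the systems that have redundancy.

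The reason can be given informally. A distribution drawn from a Dirichlet prior is discrete, while the observed failure times are distinct. Each failure therefore requires a new atom in the distribution of the component that caused it. An atom of $F_j$ at $t$ contributes a factor $a_j(t)$, the density of the $j$th base measure. If the causes are known, these factors cancel from the posterior. If not, they enter once for each ambiguous autopsy, and their influence grows as fast as that of the data.

Throughout, the true distributions have densities, and the base measures have positive densities and bounded total mass. Our results are as follows.

1. Under a support condition, the posterior concentrates exponentially fast on the minimizers of a sum of two relative entropies (Theorem 1).
2. If in addition the prior is unmixed and the true densities $f_j^0$ are positive, the limit is unique. It equals the truth if and only if $f_j^0I_j/a_j$ is the same function for all components of each minimal cut set, where $I_j$ is the Birnbaum importance (Theorem 2). Centering the prior at the truth is not enough.
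3. Every independent mixture satisfying a regularity condition is inconsistent at some positive smooth densities, unless the system is a series system. For smooth parametric mixtures the posterior of $H$ can also be inconsistent, unless the system is series or parallel (Theorem 3).
4. A mixture in which the components share a fixed total mass is consistent for $H$ in every coherent system, under an entropy condition. With positive true densities it is consistent for all the $F_j$'s if at most one component lies in every minimal cut set (Theorem 4). No procedure can dispense with this last requirement.

These results are proved in Section 2. Section 3 treats the exponential mixture that DHL used in their data analysis. In every system with redundancy it is inconsistent for almost all failure rates even when the lifelengths really are exponential. Nothing here affects the convergence theorem of DHL for their sampler.

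We close this section with related work. Diaconis and Freedman (1986) showed that Dirichlet priors can be inconsistent in location problems. The closest precedent known to us is an example of Pruitt (1988) with censored bivariate data, simplified by Ghosh, Hjort, Messan and Ramamoorthi (2006). There, too, missing values continue to be imputed from the base measure because the data have no ties. Petrone and Raftery (1997) noted a similar effect for unknown group labels. In the autopsy model the imputed causes interact through the censored lifelengths, and the limit solves a nonlinear problem. For right censoring, which corresponds to series systems, consistency goes back to Susarla and Van Ryzin (1978). Unbounded total mass can cause inconsistency even with complete data [Linero (2026)], and we exclude it.

Identifiability was studied by Meilijson (1981), Nowik (1990) and Antoine, Doss and Hollander (1993). The structural requirement in Theorem 4 is Nowik's. Komarova (2013) gave a consistent sieve estimator for $k$-out-of-$m$ systems. DHL refer to Lawson (1994) for a discussion of consistency; we have not seen that dissertation. Our proof of Theorem 1 bounds numerator and denominator separately, as in Schwartz (1965). The large deviations of Dirichlet posteriors for complete data were found by Ganesh and O'Connell (2000).

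## 2. Limit and consistency of the posterior distribution.

### 2.1. *Notation and the form of the posterior.*

A *cut* is a set of components whose failure brings down the system. Coherence means that supersets of cuts are cuts and that every component lies in some minimal cut. For a cut $D$ let
$$K(D)=\{j\in D: D\setminus\{j\}\text{ is not a cut}\}.$$
This set lies in every minimal cut contained in $D$, and $K(M)=M$ if $M$ is minimal. The component $J$ that fails at time $T$ belongs to $K(D)$. A pair $(D,j)$ will always satisfy $j\in K(D)$.

We regard all measures on time as measures on the compact space $[0,\infty]$, with the weak topology. Vectors of $m$ measures are regarded as measures on $\{1,\dots,m\}\times[0,\infty]$. We write $|\rho|$ for the mass of $\rho$ and $\rho'$ for the density of its absolutely continuous part, and we set $f_j=F_j'$. Let $H_F$ be the distribution of $T$ under $F=(F_1,\dots,F_m)$. It depends continuously on $F$. Put
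$$w_{D,j}(x)=\prod_{k\in D\setminus\{j\}}x_k\prod_{k\notin D}(1-x_k),\qquad \pi_D(x)=x_jw_{D,j}(x),$$
$$P_F(D,j,dt)=w_{D,j}(F(t))f_j(t)\,dt .$$
For absolutely continuous $F$, $P_F$ is the law of $(D,J,T)$. In general it is dominated by that law on the event that $J$ is unique. Hence $|P_F|\le1$, and if $|P_F|=1$ then the time marginal of $P_F$ is $H_F$.

The *truth* $F^0$ is absolutely continuous. It is *positive* if every $f_j^0>0$ a.e. Write $H=H_{F^0}$ and $h=H'$, so that $h\le\sum_jf_j^0$. Let $G$ be the true law of $(D,T)$, with density $g_D(t)$. A posterior is *consistent* if almost surely its mass on each neighborhood of the true value tends to 1.

For finite measures let $\mathrm{KL}(\rho,\sigma)=\int\log(d\rho/d\sigma)\,d\rho$ if $\rho\ll\sigma$, and $\infty$ otherwise. We use these standard properties [see Dupuis and Ellis (1997)]. Relative entropy is jointly convex, decreases under coarsening, and is the increasing limit of its values on nested finite partitions that generate the Borel sets. For probability measures, $\int\phi\,d\rho\le \mathrm{KL}(\rho,\sigma)+\log\int e^\phi d\sigma$ whenever $\phi\geq 0$.

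The prior draws $\alpha=(\alpha_1,\dots,\alpha_m)$ from a distribution $\mu$, and then draws $F_j\sim\mathscr D_{\alpha_j}$ independently. We assume that, $\mu$-a.s., each $\alpha_j$ is absolutely continuous with density $a_j>0$ a.e., and $|\alpha|\le\tau$ for a constant $\tau$. The support $\mathscr A$ of $\mu$ is then compact. For every $\alpha\in\mathscr A$ we write $a_j=\alpha_j'$.

Under the prior, the $F_j$'s a.s. have no common atoms, so given $F$ the law of $(D,J,T)$ is $w_{D,j}(F(t))F_j(dt)$. Let $\mathbb M_n$ be $n!$ times the joint prior law of $\alpha$, $F$ and $(D_i,J_i,T_i)_{i\le n}$, restricted to the event that the $T_i$'s are distinct. Let $n_j=\#\{i:J_i=j\}$ and $x^{[k]}=x(x+1)\cdots(x+k-1)$. The conjugacy theorem of Ferguson (1973) gives
$$\mathbb M_n=\mu(d\alpha)\,Z_n(dF)\prod_ia_{J_i}(T_i)\,dT_i,\tag{2.1}$$
where
$$Z_n(dF)=n!\prod_iw_{D_i,J_i}(F(T_i))\ \prod_j\frac{\mathscr D_{\alpha_j+\sum_{i:J_i=j}\delta_{T_i}}(dF_j)}{|\alpha_j|^{[n_j]}} .$$
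For a set $\mathscr C$ of pairs $(F,\alpha)$ define
$$N_n(\mathscr C)=\int\mu(d\alpha)\sum_{J_1,\dots,J_n}\prod_i\frac{a_{J_i}(T_i)}{g_{D_i}(T_i)}\int 1_{\mathscr C}(F,\alpha)\,Z_n(dF).$$
The posterior is $\Pi_n=N_n/|N_n|$. By (2.1), the prior predictive law has a positive density on untied data, so it dominates $G^n$. All versions of the posterior therefore agree almost surely under the truth.

### 2.2. *Convergence of the posterior.*

Let $\mathscr Q$ be the compact set of all laws $Q$ of $(D,J,T)$ whose $(D,T)$ marginal is $G$. Such a law is a rule for assigning causes:
$$Q'(D,j,t)=q_{D,j}(t)g_D(t),\qquad\sum_{j\in K(D)}q_{D,j}(t)=1.$$
We denote its $(J,T)$ marginal by $\nu=(\nu_1,\dots,\nu_m)$. The true rule is $Q^0=P_{F^0}$, with marginal $\nu^0$. Define
$$R(F,Q,\alpha)=\mathrm{KL}(Q,P_F)+\mathrm{KL}(\nu,\alpha).\tag{2.2}$$
The first term is nonnegative and the second is at least $-\log\tau$. Let $S(Q)=\int\log(Q'/\nu_j')\,dQ$, which lies in $[-m\log2,0]$. Then
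$$R=S(Q)+\mathrm{KL}(\nu,F)-\int\log w_{D,j}(F(t))\,dQ+\mathrm{KL}(\nu,\alpha).\tag{2.3}$$

Let $R^*$ be the infimum of $R$ over all $F$, $Q\in\mathscr Q$ and $\alpha\in\mathscr A$. Let $\mathscr F^*$ be the set of $F$'s that occur in minimizing triples. Our support condition is the following.

**(A)** For each $\varepsilon>0$ there are $F$ and $Q\in\mathscr Q$ such that
$$\mu\{\alpha: R(F,Q,\alpha)<R^*+\varepsilon,\ \max_j\mathrm{KL}(H,\alpha_j)<\infty\}>0.$$

Since $\nu_j\le H$, finiteness of $\mathrm{KL}(H,\alpha_j)$ implies that of $\mathrm{KL}(\nu_j,\alpha_j)$. Thus for an unmixed prior (A) says only that each $\mathrm{KL}(H,\alpha_j)$ is finite.

Call $\mu$ *parametric* if the $\alpha_j$'s are independent and each has the form $\alpha_{j,\theta}$, where:

- the prior on $\theta$ has full support in an open or closed Euclidean set;
- $a_{j,\theta}(t)$ is positive, jointly continuous, and continuously differentiable in $t\in(0,\infty)$;
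- every weak limit of members of the family is either a member or singular.

Exponential, Weibull and lognormal families with constant mass are examples. For a parametric prior, (A) holds if
$$\int f_j^0\log^+f_j^0<\infty,\qquad\int f_j^0\sup_{\theta\in\Gamma}|\log a_{k,\theta}|<\infty\tag{2.4}$$
for all $j,k$ and compact $\Gamma$. Indeed, (2.4) makes each $\mathrm{KL}(H,\alpha_{k,\theta})$ finite. In a triple with $R<\infty$, a singular $\alpha_j$ forces $\nu_j=0$, so it can be replaced by a member of the family without changing $R$. Finally, $R$ is continuous in the parameters by dominated convergence.

**THEOREM 1.** *Assume* (A). *Then $\mathscr F^*$ is nonempty and compact. For each closed set $\mathscr C$ of pairs $(F,\alpha)$ with $\alpha\in\mathscr A$, almost surely*
$$\limsup_n\frac1n\log\Pi_n(\mathscr C)\le R^*-\inf\{R(F,Q,\alpha):(F,\alpha)\in\mathscr C,\ Q\in\mathscr Q\}.$$
*In particular, the posterior probability that $F$ lies outside a given neighborhood of $\mathscr F^*$ tends to $0$ exponentially fast, almost surely.*

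PROOF OF THEOREM 1. Let $Q_n$ and $G_n$ be the empirical laws of the $(D_i,J_i,T_i)$'s and the $(D_i,T_i)$'s. We use three facts, whose proofs follow.

FACT 1. $R$ is lower semicontinuous on the set of triples in which $Q$ is an absolutely continuous probability.

FACT 2. If $Q$ is absolutely continuous and $R(F,Q,\alpha)>c$, this triple has an open neighborhood $U$ such that the random triple $(F,Q_n,\alpha)$ falls in $U$ with $\mathbb M_n$-measure at most $e^{-nc+O(\log n)}$.

FACT 3. Let the $(D_i,J_i,T_i)$'s be iid with law $Q\in\mathscr Q$. Suppose that $\mathrm{KL}(Q,P_F)<\infty$, and that each $\alpha_j$ has a positive density and satisfies $\mathrm{KL}(H,\alpha_j)<\infty$. Then almost surely
$$\liminf_n\frac1n\log|Z_n|\ge-\mathrm{KL}(\nu,F)+\int\log w_{D,j}(F(t))\,dQ .$$

Fact 1 and compactness give the first assertion. They also show that the last assertion follows from the displayed bound.

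For the numerator, take $c$ below the infimum in the theorem. Cover the compact set $\{(F,Q,\alpha):(F,\alpha)\in\mathscr C,\ Q\in\mathscr Q\}$ by finitely many neighborhoods from Fact 2. By compactness, $G$ has a neighborhood $V$ such that they also cover all triples with $(F,\alpha)\in\mathscr C$ and with the $(D,T)$ marginal of $Q$ in $V$. Hence, under the truth,
$$E[N_n(\mathscr C)1\{G_n\in V\}]\le\mathbb M_n\{(F,\alpha)\in\mathscr C,\ G_n\in V\}\le e^{-nc+O(\log n)}.$$
Almost surely $G_n\in V$ eventually. Markov's inequality and the Borel–Cantelli lemma give $\limsup n^{-1}\log N_n(\mathscr C)\le-c$ a.s.

For the denominator, take $F$ and $Q$ from (A). Given the data, draw $J_i$ from $q_{D_i,\cdot}(T_i)$ independently, so that the triples are iid with law $Q$. Then
$$|N_n|\ge\int E[\Xi_n(\alpha)\mid\text{data}]\,\mu(d\alpha),\qquad\Xi_n(\alpha)=|Z_n|\prod_i\frac{a_{J_i}(T_i)}{Q'(D_i,J_i,T_i)} .$$
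For $\mu$-almost every $\alpha$ in the set in (A), the strong law, Fact 3 and (2.3) give
$$\liminf_n n^{-1}\log\Xi_n(\alpha)\ge-R(F,Q,\alpha)>-R^*-\varepsilon\quad\text{a.s.}$$
By Fubini's theorem and Fatou's lemma, $e^{n(R^*+\varepsilon)}|N_n|\to\infty$ a.s. Since $c$ and $\varepsilon$ are arbitrary, the bound follows. □

*Details of the proof of Theorem 1.* Partition $[0,\infty]$ into consecutive intervals $\Delta_1,\dots,\Delta_L$. For $t\in\Delta_b$, the weight $w_{D,j}(F(t))$ is at most
$$\bar w_{Djb}=\prod_{k\in D\setminus\{j\}}F_k(\Delta_1\cup\dots\cup\Delta_b)\prod_{k\notin D}F_k(\Delta_b\cup\dots\cup\Delta_L).$$
Using the subscript $b$ for the mass of $\Delta_b$, put
$$R_\Delta=\sum Q_{Djb}\log\frac{Q_{Djb}}{F_{jb}}-\sum Q_{Djb}\log\bar w_{Djb}+\sum\nu_{jb}\log\frac{\nu_{jb}}{\alpha_{jb}} .$$
This is a lower semicontinuous function of the cell masses. For absolutely continuous $Q$ we have $R_\Delta\le R$.

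Fix such a triple, and take nested partitions whose interior endpoints become dense and avoid the atoms of $F$ and $\alpha$. Then $\bar w\downarrow w$ $Q$-a.e. Each of the three sums increases to the corresponding integral, so $R_\Delta\uparrow R$. The cell masses are continuous at the fixed triple, and Fact 1 follows.

For Fact 2, choose one of these partitions with $R_\Delta>c$ at the given triple. Let $R_{\Delta,\delta}$ be $R_\Delta$ with $\alpha_{jb}+\delta$ in place of $\alpha_{jb}$. For some $\delta\in(0,1)$ we have $R_{\Delta,\delta}>c$ on a neighborhood $U$ of the triple. It suffices to bound the measure of the event $\mathscr E=\{R_{\Delta,\delta}(F,Q_n,\alpha)>c\}$, which depends only on cell masses.

Specify $D_i$, $J_i$ and the cell of $T_i$ for every $i$, and let $n_{Djb}$ and $n_{jb}$ be the resulting counts. In (2.1), bound $w$ by $\bar w$ and integrate over the $T_i$'s. The density of the Dirichlet distribution with parameters $(\alpha_{jb}+n_{jb})_b$, relative to that with parameters $(\alpha_{jb})_b$, is $|\alpha_j|^{[n_j]}\prod_b(F_{jb}^{n_{jb}}/\alpha_{jb}^{[n_{jb}]})$. So this specification contributes at most
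$$n!\,E_{\rm prior}\Big[1_{\mathscr E}\prod_{D,j,b}(\bar w_{Djb}F_{jb})^{n_{Djb}}\prod_{j,b}\frac{\alpha_{jb}^{n_{jb}}}{\alpha_{jb}^{[n_{jb}]}}\Big].$$
Since $x^k/x^{[k]}$ is nondecreasing in $x$, it is at most $(n/\delta)(x+\delta)^k/k!$ for $0\le k\le n$. There are $n!/\prod n_{Djb}!$ specifications with given counts. Apply the inequality
$$\frac{n!}{\prod n_s!}\prod z_s^{n_s}\le\exp\Big\{-\sum n_s\log\frac{n_s}{nz_s}\Big\}$$
once with $s=(D,j,b)$ and once with $s=(j,b)$. Each array of counts then contributes at most $(n/\delta)^{mL}e^{-nc}$. There are polynomially many arrays, which proves Fact 2.

For Fact 3, fix $\varepsilon\in(0,1/4)$ and choose cells with $H(\Delta_b)=1/L$. Let $T_{(1)}$ and $T_{(n)}$ be the extreme failure times, and use the $L+2$ cells
$$C_0=[0,T_{(1)}),\qquad C_b=\Delta_b\cap[T_{(1)},T_{(n)}],\qquad C_{L+1}=(T_{(n)},\infty].$$
We claim that $\log\alpha_j(C_b)=o(n)$ a.s. for every $b$. The middle cells increase with $n$ and eventually have positive length. The variable $u=\alpha_j[0,T)/|\alpha_j|$ is uniform when $T\sim\alpha_j/|\alpha_j|$, so for $T\sim H$,
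$$\tfrac12E\log(1/u)\le \mathrm{KL}(H,\alpha_j/|\alpha_j|)+\log2<\infty.$$
The maximum of $n$ iid integrable variables is $o(n)$ a.s. This settles $C_0$, and $C_{L+1}$ is similar.

Set $y_{j0}=y_{j,L+1}=\varepsilon$, and $y_{jb}=(1-4\varepsilon)F_j(\Delta_b)+\varepsilon/L$ otherwise, so that $\sum_by_{jb}=1-\varepsilon$. Restrict $Z_n$ to those $\check F$ with $\check F_j(C_b)\ge y_{jb}$ for all $j,b$. For each $j$ this is a subsimplex of fixed volume. On it, the Dirichlet density with parameters $\gamma_{jb}=\alpha_j(C_b)+n_{jb}$ is at least
$$\Gamma(|\alpha_j|+n_j)\prod_b\frac{y_{jb}^{\gamma_{jb}}}{\Gamma(\gamma_{jb})}.$$
By the claim, $\Gamma(\gamma_{jb})=\Gamma(\gamma_{jb}+1)/\gamma_{jb}\le n_{jb}!\,e^{o(n)}$. Therefore
$$|Z_n|\ge e^{o(n)}\,\frac{n!}{\prod n_{jb}!}\prod y_{jb}^{n_{jb}}\cdot\inf_{\check F}\prod_iw_{D_i,J_i}(\check F(T_i)).$$
By Stirling's formula, the multinomial factor has exponential rate
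$$-\sum\nu_{jb}\log(\nu_{jb}/y_{jb})\ge-\mathrm{KL}(\nu,F)+\log(1-4\varepsilon).$$

If $T_i\in\Delta_b$ and $\max_kF_k(\Delta_b)\le\varepsilon$, then $\check F_k(T_i)\ge(1-4\varepsilon)F_k(T_i)$ and $1-\check F_k(T_i)\ge(1-4\varepsilon)(1-F_k(T_i))$ for all $k$. There are at most $m/\varepsilon$ other cells, and on them $w(\check F)\ge\varepsilon^m$. By the strong law, the infimum has exponential rate at least
$$\int\log w_{D,j}(F(t))\,dQ+m\log(1-4\varepsilon)+\frac{m^2}{\varepsilon L}\log\varepsilon .$$
Letting $L\to\infty$ and then $\varepsilon\to0$ proves Fact 3. □

### 2.3. *Equations for the limit and a criterion for consistency.*

Let $B_j(dt)=G(j\notin D,\ T\in dt)$. For a given $F$ define
$$Y_j(t)=H(t)-\int_0^t\frac{B_j(ds)}{1-F_j(s)} .\tag{2.5}$$
Part (a) of the next lemma is a form of the self-consistency equation for doubly censored data [Turnbull (1974)]. Part (b) shows how the prior enters.

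**LEMMA 1.** *Let $(F,Q,\alpha)$ minimize $R$, with $R^*<\infty$.*

(a) *We have $0\le Y_j\le F_j$ and $Y_j\,dF_j=F_j\,d\nu_j$ on $[0,\infty]$.*

(b) *Suppose that every $a_j>0$ a.e. Then for a.e. $t$ with $g_D(t)>0$, and all $j\in K(D)$, we have $Y_j(t)>0$ and*
$$q_{D,j}(t)=\frac{a_j(t)/Y_j(t)}{\sum_{k\in K(D)}a_k(t)/Y_k(t)} .$$

PROOF. (a) Let $A_j(dt)=Q(j\in D,\ J\ne j,\ T\in dt)$, so that $\nu_j+A_j+B_j=H$. By (2.3), $F_j$ minimizes
$$\mathrm{KL}(\nu_j,F_j)-\int\log F_j\,dA_j-\int\log(1-F_j)\,dB_j .$$
Compare $F_j$ with $(F_j+\varepsilon\delta_s)/(1+\varepsilon)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Fatou's lemma gives
$$W_j(s):=1-\int_s^\infty\frac{dA_j}{F_j}-\int_0^s\frac{dB_j}{1-F_j}\ge0,\qquad s\in[0,\infty].$$
So $W_j$ is continuous, of bounded variation and at most 1.

Next take a bounded $\phi$, and differentiate at $\varepsilon=0$ along the probabilities proportional to $(1+\varepsilon\phi)\,dF_j$. Fubini's theorem yields $\int\phi\,d\nu_j=\int\phi W_j\,dF_j$, that is, $d\nu_j=W_j\,dF_j$. Thus $F_j(0)W_j(0)=\nu_j\{0\}=0$, and
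$$d(F_jW_j)=d\nu_j+dA_j-\frac{F_j}{1-F_j}\,dB_j=dH-\frac{dB_j}{1-F_j}.$$
Hence $Y_j=F_jW_j$, and (a) follows.

(b) For a.e. $t$ with $g_D(t)>0$, some $q_{D,k}(t)$ is positive. Since $Q\ll P_F$, and $f_k=0$ a.e. on $\{F_k=0\}$, it follows that $\pi_D(F(t))>0$. Write (2.3) as
$$R=\int\log(Q'/a_j)\,dQ+\mathrm{KL}(\nu,F)-\int\log w\,dQ .$$

Suppose that $Q'(D,j,t)=0<Q'(D,k,t)$ on a set $E$ of Lebesgue measure $\ell\in(0,\infty)$. Shrinking $E$, we may assume that $Q'(D,k,\cdot)$, $\nu_k'$, $f_k$, $a_j$, $a_k$ and $\pi_D(F)$ are bounded away from $0$ and $\infty$ on it. On $E$, transfer density $\varepsilon$ from $(D,k)$ to $(D,j)$. Also replace $F_j$ by $(1-\varepsilon)F_j+\varepsilon\,\mathrm{Unif}(E)$. The first term of $R$ changes by $\ell\varepsilon\log\varepsilon+O(\varepsilon)$. The second increases by at most $O(\varepsilon)$, by the log-sum inequality. So does the third, since each $w$ is at least $1-\varepsilon$ times its former value. For small $\varepsilon$ this contradicts minimality.

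Thus $q_{D,j}$, $\nu_j'$ and $f_j$ are positive a.e. on $\{g_D>0\}$ for all $j\in K(D)$. We can now transfer density in either direction with $F$ fixed, on sets where the quantities involved are bounded away from $0$ and $\infty$. The derivative must vanish, so
$$\frac{q_{D,j}\,\nu_j'}{a_jf_jw_{D,j}}=\frac{q_{D,j}Y_j}{a_j\pi_D}$$
is positive and the same for all $j\in K(D)$. □

If $j$ lies in every minimal cut, then $B_j=0$ and $Y_j=H$. Part (a) then gives
$$F_j(t)=\exp\Big\{-\int_t^\infty\frac{d\nu_j}{H}\Big\}\qquad\text{whenever }H(t)>0.\tag{2.6}$$

**LEMMA 2.** *Let the truth be positive. Suppose that $Q,\tilde Q\in\mathscr Q$ and that $\mathrm{KL}(Q,P_F)$ and $\mathrm{KL}(\tilde Q,P_{\tilde F})$ are finite. Put $\hat Q=(Q+\tilde Q)/2$ and $\hat F_j(t)=\{F_j(t)\tilde F_j(t)\}^{1/2}$. Then*
$$\mathrm{KL}(\hat Q,P_{\hat F})\le\tfrac12\mathrm{KL}(Q,P_F)+\tfrac12\mathrm{KL}(\tilde Q,P_{\tilde F}).$$
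*If equality holds, then $F_k=\tilde F_k$ for every $k$ that is absent from some minimal cut.*

PROOF. Every $g_D$ is positive a.e. As above, $\pi_D(F)$ and $\pi_D(\tilde F)$ are therefore positive a.e. With $r_j=f_j/F_j$, the integrand of $\mathrm{KL}(Q,P_F)$ at time $t$ is
$$\sum_{D,j}Q'\log\frac{Q'}{r_j}-\sum_Dg_D\log\pi_D(F).$$
The first sum is jointly convex in $(Q',r)$, and $\hat r=(r+\tilde r)/2$ a.e. For the second, use $1-\sqrt{xy}\ge\sqrt{(1-x)(1-y)}$, in which equality requires $x=y$. This gives $\pi_D(\hat F)^2\ge\pi_D(F)\pi_D(\tilde F)$, with equality only if $F_k(t)=\tilde F_k(t)$ for all $k\notin D$. Now integrate over $t$. □

The importance of component $j$ in the sense of Birnbaum (1969) is
$$I_j(t)=\sum_{D:j\in K(D)}w_{D,j}(F^0(t)).$$
It is the probability that the state of $j$ decides the state of the system at time $t$, and $d\nu_j^0=I_j\,dF_j^0$. Call $\alpha$ *balanced* if every $a_j>0$ a.e. and
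$$\frac{f_j^0I_j}{a_j}=\frac{f_k^0I_k}{a_k}\quad\text{a.e., whenever $j$ and $k$ share a minimal cut.}\tag{2.7}$$

**THEOREM 2.** *Let the truth be positive, and assume* (A).

(i) *If no $\alpha\in\mathscr A$ is balanced, then $F^0\notin\mathscr F^*$. Hence the posterior probability of some neighborhood of $F^0$ tends to $0$ exponentially fast, almost surely.*

(ii) *If $\mu$ is a point mass at $\alpha$, then $\mathscr F^*$ is a single point. This point is $F^0$ if and only if $\alpha$ is balanced.*

PROOF. (i) Suppose that $(F^0,Q,\alpha)$ is a minimizer. Let $H^{(j)}$ be the distribution of $T$ when component $j$ never fails. By independence, $dB_j=(1-F_j^0)\,dH^{(j)}$ and $H=H^{(j)}+F_j^0I_j$. Thus $Y_j=F_j^0I_j$, and Lemma 1(a) gives $\nu=\nu^0$.

Comparison with $(F^0,Q^0,\alpha)$ now shows that $Q=Q^0$. So $q_{D,j}$ is proportional to $f_j^0/F_j^0$ on $K(D)$. Also $a_j>0$ a.e., because $\nu_j^0\ll\alpha_j$. By Lemma 1(b), $q_{D,j}$ is proportional to $a_j/(F_j^0I_j)$ as well. Taking $D$ to be a minimal cut gives (2.7).

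(ii) Take two minimizers. Lemma 2 and the strict convexity of $\mathrm{KL}(\cdot,\alpha)$ show that they have the same $\nu$, and the same $F_k$ for each $k$ absent from some minimal cut. The remaining components agree by (2.6). This proves uniqueness.

If $\alpha$ is balanced, then $\log(f_j^0I_j/a_j)$ has the same value for all $j\in K(D)$. Its integral is therefore the same under every $Q\in\mathscr Q$, and
$$\mathrm{KL}(\nu,\alpha)=\mathrm{KL}(\nu,\nu^0)+\mathrm{KL}(\nu^0,\alpha)\ge \mathrm{KL}(\nu^0,\alpha).$$
So $(F^0,Q^0,\alpha)$ is a minimizer. The converse is (i). □

In particular, the correctly centered prior $\alpha_j=cF_j^0$ is consistent only if components sharing a minimal cut have identical importance functions. The value of $c$ is irrelevant, since it changes $R$ only by a constant.

### 2.4. *Classification of coherent systems.*

Call $\mu$ *regular* if there is a distribution $\rho$ with a positive continuous density on $(0,\infty)$ such that $\max_j\mathrm{KL}(\rho,\alpha_j)<\infty$ $\mu$-a.s., and (A) holds at every truth for which all the ratios $f_j^0/\rho'$ are bounded. Such truths are called *dominated*. Every parametric prior is regular: exhaust the parameter sets by compact sets, and take $\rho'$ bounded and decaying fast enough at $0$ and $\infty$ for (2.4) to hold.

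**THEOREM 3.** *Let $\mu$ be regular, with $\alpha_1,\dots,\alpha_m$ independent.*

(i) *The posterior of $F$ is consistent at every positive dominated truth if and only if the system is a series system.*

(ii) *Suppose that $\mu$ is parametric. The posterior of $H_F$ is consistent at every positive dominated truth if and only if the system is a series system or a parallel system.*

*In each case of failure, there is a truth with positive, infinitely differentiable densities at which the posterior probability of a neighborhood of the true value tends to $0$ exponentially fast, almost surely.*

We shall compute with truths under which the components fail in separate time windows. The next lemma transfers the conclusions to positive smooth densities.

**LEMMA 3.** *Let $\mu$ be regular. Suppose that the densities of truths $F^{0,s}$, $s=1,2,\dots$, are bounded by $C\rho'$ and converge a.e. to those of $F^0$. If $F^s$ belongs to the set $\mathscr F^*$ for $F^{0,s}$, then every limit point of $(F^s)$ belongs to the set $\mathscr F^*$ for $F^0$.*

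PROOF. The data densities $g_D^s$ converge to $g_D$ a.e., hence in $L^1$. By compactness and Fact 1, it suffices to show that the minimum values satisfy $\limsup R_s^*\le R^*$.

By regularity there is a triple with $R(F,Q,\alpha)<R^*+\varepsilon$ and $\max_j\mathrm{KL}(\rho,\alpha_j)<\infty$. Let $Q^s$ have density $q_{D,j}g_D^s$, and let $\bar F_j=(1-\varepsilon)F_j+\varepsilon\rho$. Write $P_\rho$ for $P_{(\rho,\dots,\rho)}$. Then
$$Q^s\le mC^mP_\rho,\qquad P_{\bar F}\ge\varepsilon^mP_\rho,\qquad \nu_j^s\le mC\rho .$$
So the integrands of $R(\bar F,Q^s,\alpha)$ have a common integrable upper bound. Since also $P_{\bar F}\ge(1-\varepsilon)^mP_F$, Fatou's lemma gives
$$\limsup_sR_s^*\le R(\bar F,Q,\alpha)\le R^*+\varepsilon-m\log(1-\varepsilon).$$
Let $\varepsilon\to0$. □

PROOF OF THEOREM 3. For a series system, $\mathscr Q=\{Q^0\}$. Every minimizer then has $\mathrm{KL}(Q^0,P_F)=0$, and Lemma 2 with $\tilde F=F^0$ gives $F=F^0$. For a parallel system, (2.6) and $\sum\nu_j=H$ give $H_F=\prod F_j=H$. With Theorem 1, this proves both "if" statements.

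For the converses we exhibit truths whose densities are bounded, piecewise continuous and compactly supported in $(0,\infty)$. For (i) we show that $F^0\notin\mathscr F^*$. For (ii) we show that $H_F\ne H$ for every $F\in\mathscr F^*$. Such densities are a.e. limits of positive smooth densities bounded by a fixed multiple of $\rho'$. By Lemma 3 the same conclusions hold far enough along the approximating sequence, and Theorem 1 completes the proof.

(i) Let $M$ be a minimal cut with at least two elements, and let $H(t)=(t-1)^{2m}$ on $[1,2]$. Let $\gamma$ range over the probability vectors on $M$ with entries at least $1/(2m)$. Put $F_j^\gamma=H^{\gamma_j}$ for $j\in M$, and let the other components be uniform on $[2,3]$. For every $\gamma$ the data satisfy $D=M$ and $T\sim H$, so $\mathscr F^*$ does not depend on $\gamma$.

Let $V_j=\min_{\alpha\in\mathscr A}\mathrm{KL}(H,\alpha_j)$, which is finite, and put
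$$\psi(\gamma)=\sum_{j\in M}\gamma_j(\log\gamma_j+V_j).$$
By independence $\mathscr A$ is a product set, so one $\alpha$ attains all the $V_j$'s. The triple $(F^\gamma,P_{F^\gamma},\alpha)$ shows that $R^*\le\psi(\gamma)$ for every $\gamma$. If $F^\gamma\in\mathscr F^*$, then (2.6) forces $\nu_j=\gamma_jH$, and hence $R^*\ge\psi(\gamma)$. As $\psi$ is strictly convex, this happens for at most one $\gamma$. Any other $\gamma$ gives the required truth.

(ii) Let $(F,Q,\alpha)$ be any minimizer for the truth constructed below. As explained after (2.4), we may assume that each $\alpha_j$ belongs to its parametric family. Thus Lemma 1(b) applies.

*Case 1: two distinct minimal cuts intersect.* Choose such a pair $M_1,M_2$ with union of smallest size. Take $j\in M_1\cap M_2$ and $l\in M_1\setminus M_2$, and set $D_2=(M_1\cup M_2)\setminus\{l\}$. Then $M_2$ is the only minimal cut in $D_2$. Indeed, another one would either meet $M_2$, giving a smaller union, or be a proper subset of $M_1$. So $K(D_2)=M_2$.

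Fix $p\in(0,1)$ and let the components fail as follows, uniformly within each window:

- those in $M_1\setminus\{l\}$, in $[1,2]$;
- component $l$, in $[2,3]$ with probability $p$ and in $[4,5]$ otherwise;
- those in $M_2\setminus M_1$, in $[3,4]$;
- all others, in $[4,5]$.

With probability $p$ we observe $D=M_1$ and $T\in[2,3]$. Otherwise $D=D_2$ and $T\in[3,4]$.

For $k\notin M_1$, the inequality $Y_k(3)\ge0$ forces $F_k=0$ on $[0,3)$. Next, $0\le Y_l(4)\le1-(1-p)/(1-F_l(3))$, so $F_l(3)\le p$. Finally $j\in K(D_2)$, so Lemma 1(b) gives $\nu_j((3,4))>0$, and hence $F_j(3)<1$. Therefore
$$H_F(3-)=\prod_{k\in M_1}F_k(3-)\le pF_j(3)<p=H(3).\tag{2.8}$$

*Case 2: the minimal cuts are disjoint.* The system is neither series nor parallel, so there are distinct minimal cuts $M$ and $M'$ such that $M$ has at least two elements. Take $l\in M$ and $k\in M'$. Let the components fail as follows:

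- those in $(M\cup M')\setminus\{l,k\}$, in $[1,2]$;
- component $l$, in $[2,3]$ or $[4,5]$ with equal probabilities;
- component $k$, in $[3,4]$ or $[5,6]$ with equal probabilities;
- all others, in $[5,6]$.

The densities are uniform within windows, except that on $[4,5]$ the density of $l$ is a positive step function with a jump at $9/2$. Then $h$ also jumps at $9/2$. For $T$ in $[2,3]$ or $[4,5]$ we observe $D=(M\cup M')\setminus\{k\}$, with $K(D)=M$. For $T\in[3,4]$ we observe $D=(M\cup M')\setminus\{l\}$.

We work on $(4,5)$, and first show that $F_i$ is constant there for $i\notin M$. For such $i$ we have $d\nu_i=0$, so $Y_i\,dF_i=0$. If $i\in M'\setminus\{k\}$, then $Y_i=H>0$. Otherwise
$$Y_i(t)\ge Y_i(t)-Y_i(5)=\int_t^5\frac{F_i}{1-F_i}\,dH,$$
which is positive whenever $F_i(t)>0$. Either way, $dF_i=0$. It follows that $1-H_F$ is a constant multiple of $1-\prod_{i\in M}F_i$.

Suppose that $H_F=H$. Then $\prod_{i\in M}F_i=(H-d)/(1-d)$ for a constant $d<1$. For $i\in M\setminus\{l\}$ we have $Y_i=H$, while $Y_l=H-c$ for a constant $c>0$. Since $Y_l(4)\ge0$, all of these are positive on $(4,5)$. Taking logarithmic derivatives and using both parts of Lemma 1, we obtain
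$$\frac1{H-d}=\frac{\sum_{i\in M}a_i/Y_i^2}{\sum_{i\in M}a_i/Y_i}.$$
This holds a.e., and so everywhere by continuity. With $a=\sum_{i\in M\setminus\{l\}}a_i$, it rearranges to
$$d\,a\,(1-c/H)^2=(c-d)\,a_l .$$
Thus $d\neq0$. Because $1-c/H>0$ and the $a_i$'s are positive and continuously differentiable, $H$ is continuously differentiable on $(4,5)$. This contradicts the jump in $h$. □

### 2.5. *A modification of the prior that restores consistency.*

The second term of (2.2) does no harm if its minimum over $\alpha$ is the same for every assignment of causes. This can be arranged by letting the components share one total mass.

Fix $\beta=(\beta_1,\dots,\beta_m)$, where the $\beta_j$'s are distributions with positive densities. Fix nested finite partitions of $(0,\infty)$ into intervals whose endpoints become dense. Choose one of the partitions at random, each with positive probability. Draw weights $(\omega_{jb})$ uniformly from the simplex $\sum_{j,b}\omega_{jb}=1$, and set
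$$\alpha_j=\tau\sum_b\omega_{jb}\,\beta_j(\cdot\mid\Delta_b).$$
Call the resulting law $\mu_1$. Let $\mu_0$ be any mixing distribution allowed in Section 2.1 with the same bound $\tau$, for example an elicited parametric one.

**THEOREM 4.** *Let $\mu=(1-\eta)\mu_0+\eta\mu_1$ with $0<\eta\le1$, and suppose that $\mathrm{KL}(H,\beta_j)<\infty$ for all $j$. Then for every coherent system the posterior of $H_F$ is consistent. If the truth is positive, the posterior of $F_k$ is consistent for every $k$ absent from some minimal cut. If, in addition, at most one component lies in every minimal cut, the posterior of $F$ is consistent.*

PROOF. For $\alpha$ of the above form,
$$R(F^0,Q^0,\alpha)+\log\tau=\Big[\mathrm{KL}(\nu^0,\beta)-\sum\nu^0_{jb}\log\frac{\nu^0_{jb}}{\beta_{jb}}\Big]+\sum\nu^0_{jb}\log\frac{\nu^0_{jb}}{\omega_{jb}} .$$
The bracket tends to $0$ as the partition is refined. For each partition, the last sum is arbitrarily small with positive probability. Since always $R\ge-\log\tau$, condition (A) holds and $R^*=-\log\tau$.

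Every minimizer therefore has $\mathrm{KL}(Q,P_F)=0$. So $P_F=Q$ and $H_F=H$. If the truth is positive, Lemma 2 with $(\tilde F,\tilde Q)=(F^0,Q^0)$ gives $F_k=F_k^0$ for each $k$ absent from some minimal cut. If just one component $j$ remains, then $F_jI_j=H_F=H=F_j^0I_j$, so $F_j=F_j^0$. Now apply Theorem 1. □

If two components $j$ and $k$ lie in every minimal cut, the law of the data depends on them only through $F_jF_k$, so the last hypothesis is necessary. The sharing of mass also matters. If each component gets its own independent histogram with a fixed mass, and the $\beta_j$'s have positive continuous densities, the same computation shows that the prior is regular. Theorem 3(i) then applies to it. We have not established rates of convergence for the prior of Theorem 4.

## 3. Exponential lifelengths, parallel buses and a two-out-of-three system.

For their analysis of an aircraft fuel quantity computer, DHL centered each prior on the exponential family. In general, let $a_j(t)=\tau_j\theta_je^{-\theta_jt}$, where the $\tau_j$'s are constants and the $\theta_j$'s have independent gamma priors. This prior is parametric, and every exponential truth satisfies (2.4).

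**COROLLARY 1.** *Use this prior for a coherent system that is not a series system. If the true lifelengths are exponential, with rates $\lambda_1,\dots,\lambda_m$ that are linearly independent over the rationals, then the posterior of $F$ is inconsistent.*

PROOF. Let $j\ne k$ lie in a minimal cut $M$. If some $\alpha\in\mathscr A$ were balanced, we would have $I_j(t)=ce^{bt}I_k(t)$ for constants $c>0$ and $b$. Both importances are nonzero polynomials in the variables $y_l=e^{-\lambda_lt}$, and distinct monomials have distinct exponents in $t$. Exponential functions are linearly independent, so $e^{bt}=y^u$ for some $u\in\mathbb Z^m$, and $I_j=cy^uI_k$ identically in $y$.

Put $y_l=1/2$ for $l\in M\setminus\{k\}$, and $y_l=1$ otherwise. Then only the components of $M\setminus\{k\}$ can be dead, so $I_j=0$ while $I_k>0$. This is a contradiction, and Theorem 2(i) applies. □

The fuel quantity computer consists of two buses in parallel. For parallel systems the limit is explicit.

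**COROLLARY 2.** *Use the same prior for a parallel system whose true lifelengths are exponential, with arbitrary rates. Then the posterior converges almost surely to the point mass at*
$$F_j=H^{\tau_j/(\tau_1+\dots+\tau_m)},\qquad j=1,\dots,m.$$

PROOF. Let $\tau=\sum\tau_j$ and $\lambda=1/ET$, and let $e_\theta$ be the exponential density with rate $\theta$. The lifelength of a coherent system of independent exponential components has increasing failure rate average [Barlow and Proschan (1981), Chapter 4]. Hence $1-H(t)-e^{-\lambda t}$ changes sign at most once, from positive to negative. It also has integral $0$. For the convex function $\phi=e_\theta/e_\lambda$, integration by parts then gives $\int\phi\,dH\le\int\phi e_\lambda=1$.

For $\alpha\in\mathscr A$ put $\bar a=\sum a_j/\tau$, where a singular $\alpha_j$ contributes $0$. Then
$$\int\log(\bar a/e_\lambda)\,dH\le\int(\bar a/e_\lambda-1)\,dH\le0 .$$
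Equality throughout requires $\bar a=e_\lambda$, which means that every $\theta_j=\lambda$. Consequently
$$R\ge \mathrm{KL}\Big(H,\sum\alpha_j\Big)\ge\int h\log(h/e_\lambda)-\log\tau ,$$
and the second inequality is strict unless every $\theta_j=\lambda$. The stated $F$, with $Q=P_F$ and every $\theta_j=\lambda$, attains the bound. So all minimizers have $\theta_j=\lambda$. Lemma 1(b) gives $\nu_j=(\tau_j/\tau)H$, and (2.6) identifies $F$. □

Thus, with equal prior masses and autopsy data alone, the posterior becomes certain that both buses have distribution $\sqrt H$. This happens however unequal their failure rates are, although within the exponential model $H$ determines the two rates up to order. The data set analyzed by DHL is small and includes inspections before system failure, so the corollary concerns their procedure and not their numerical findings.

Finally, we illustrate the size of the error in the system distribution. Consider a system that fails when two of its three components have failed. Give the components unmixed priors with a common base measure having a positive, continuously differentiable density. Take the truth from Case 1 in the proof of Theorem 3, with $M_1=\{1,2\}$ and $M_2=\{1,3\}$.

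On $(3,4)$ we have $Y_1=H$ and $Y_3=H-p$. By Lemma 1(b), component 1 is blamed for the fraction $(H-p)/(2H-p)$ of the failures there, although it caused none of them. By (2.6),
$$F_1(3)=\exp\Big\{-\int_p^1\frac{u-p}{u(2u-p)}\,du\Big\}=\sqrt{p(2-p)} .$$
So (2.8) gives $H_F(3-)\le p\sqrt{p(2-p)}$ for every $F\in\mathscr F^*$. When the true probability of early system failure is $p=0.01$, its limiting estimate is below $0.0015$. By Lemma 3, errors of nearly this size also occur with positive smooth densities. The empirical distribution of the system failure times, which makes no use of the autopsies, converges to the correct value.

## REFERENCES

ANTOINE, R., DOSS, H. and HOLLANDER, M. (1993). On identifiability in the autopsy model of reliability theory. *J. Appl. Probab.* **30** 913–930.

BARLOW, R. E. and PROSCHAN, F. (1981). *Statistical Theory of Reliability and Life Testing*. To Begin With, Silver Spring, MD.

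BIRNBAUM, Z. W. (1969). On the importance of different components in a multicomponent system. In *Multivariate Analysis II* (P. R. Krishnaiah, ed.) 581–592. Academic Press, New York.

DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

DOSS, H., HUFFER, F. W. and LAWSON, K. L. (1997). Bayesian nonparametric estimation via Gibbs sampling for coherent systems with redundancy. *Ann. Statist.* **25** 1109–1139.

DUPUIS, P. and ELLIS, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

GANESH, A. J. and O'CONNELL, N. (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli* **6** 1021–1034.

GHOSH, J. K., HJORT, N. L., MESSAN, C. and RAMAMOORTHI, R. V. (2006). Bayesian bivariate survival estimation. *J. Statist. Plann. Inference* **136** 2297–2308. Also arXiv:2604.11819.

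KOMAROVA, T. (2013). Extremum sieve estimation in $k$-out-of-$n$ systems. STICERD discussion paper, London School of Economics.

LAWSON, K. L. (1994). Bayesian nonparametric estimation via Gibbs sampling for coherent systems with redundancy. Ph.D. dissertation, Florida State Univ.

LINERO, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

MEILIJSON, I. (1981). Estimation of the lifetime distribution of the parts from the autopsy statistics of the machine. *J. Appl. Probab.* **18** 829–838.

NOWIK, S. (1990). Identifiability problems in coherent systems. *J. Appl. Probab.* **27** 862–872.

PETRONE, S. and RAFTERY, A. E. (1997). A note on the Dirichlet process prior in Bayesian nonparametric inference with partial exchangeability. *Statist. Probab. Lett.* **36** 69–83.

PRUITT, R. C. (1988). An inconsistent Bayes estimate in bivariate survival curve analysis. Preprint 529, Univ. Minnesota.

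SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

SUSARLA, V. and VAN RYZIN, J. (1978). Large sample theory for a Bayesian nonparametric survival curve estimator based on censored samples. *Ann. Statist.* **6** 755–768.

TURNBULL, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. *J. Amer. Statist. Assoc.* **69** 169–173.
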